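\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\MLdeg}{MLdeg}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Growth of the maximum likelihood degree of blockmodels\\ with mixed membership or reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood (ML) degree of a statistical model counts the complex critical points of its likelihood function for generic data. For the $\beta$-stochastic blockmodel with known blocks, Bortner, Garbett, Gross, McClain, Krawzik, and Young showed that it factors over the blocks. We study blockmodels on $n$ vertices with mixed membership or with reciprocation, and show that their ML degrees factor over the vertices, up to a factor $e^{o(n)}$. For the mixed membership $\beta$-stochastic blockmodel of edge counts with a fixed number $k\geq3$ of blocks, the ML degree is $(2n^{k-1}/(k-1)!)^ne^{o(n)}$. For the $p_1$ model it is $n^{2n}e^{o(n)}$ with constant reciprocation and $(n^3/6)^ne^{o(n)}$ with vertex-specific reciprocation, and these rates persist with a fixed number of known blocks of size at least three. We also determine, up to $e^{o(n)}$, the ML degree of matrices of any fixed rank $k\geq3$, both symmetric and rectangular of bounded aspect ratio.
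\end{abstract}

\section{Introduction}

Statistical network models assign probabilities to the edges of a graph, and many of the standard ones are parametrized by rational functions. The best understood in algebraic statistics are the \emph{log-linear exponential random graph models} \cite{GPS}, which correspond to toric varieties. They include the $\beta$-model, stochastic blockmodels, and the $p_1$ model for directed networks \cite{HL}, \cite{PRF}. Introducing hidden variables leads from toric varieties to varieties of low rank matrices.

The $\beta$-stochastic blockmodel ($\beta$-SBM) has one parameter for each vertex and one for each pair of blocks. Bortner et al.\ \cite{BGGMKY} computed the \emph{maximum likelihood degree} (ML degree) of its toric variety, which is the algebraic degree of its maximum likelihood estimate as a function of the data \cite{CHKS}. For $k>1$ blocks of sizes $n_1,\dots,n_k$ it equals $\prod_{n_i>2}(2^{n_i}-n_i-1)$. Their proof rests on a factoring lemma that splits the likelihood equations along the blocks, and it requires the blocks to be known. In community detection, however, membership in the blocks is what one wants to estimate, and in directed networks one must also account for reciprocated edges. We treat both situations.

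Much of what is known about ML degrees of related models concerns toric varieties or low rank. The second hypersimplex, which gives the one-block $\beta$-SBM, appears in \cite{ABB}, and its scalings are studied in \cite{Old}. Lawrence lifts of unimodular matrices are treated in \cite{BM}. For matrices of bounded rank, Hauenstein, Rodriguez, and Sturmfels \cite{HRS} computed small cases numerically and gave upper bounds, Draisma and Rodriguez \cite{DR} proved a duality between complementary ranks, and Rodriguez and Wang \cite{RW} found a recursion for rectangular matrices of rank two. Beyond rank two, the topological method leads to configurations of points in projective space of dimension at least two. There the relevant strata include realization spaces of matroids, and only small cases have been computed \cite{ABFKST}. To our knowledge, the growth rate of the ML degree has not been determined for square matrices of any fixed rank $k\geq3$, for mixed membership models, or for the $p_1$ model with reciprocation.

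The main theorem (Theorem \ref{thm:main}) determines these ML degrees up to a subexponential factor. For the mixed membership $\beta$-SBM $\mathcal M_{n,k}$ on $n$ vertices with a fixed number $k\geq3$ of blocks, it states that
\[
\MLdeg(\mathcal M_{n,k})=\left(\frac{2\,n^{k-1}}{(k-1)!}\right)^{n}e^{o(n)}.
\]
Each factor $n^{k-1}/(k-1)!$ is, to leading order, the ML degree for the membership of one vertex when all other vertices are held fixed. The factor $2^n$ comes from the Eulerian number $2^{n-1}-n$ of the one-block model. We prove analogous formulas for symmetric matrices and for rectangular matrices of bounded aspect ratio, in every fixed rank $k\geq3$, and for $p_1$ blockmodels with reciprocation and a fixed number of blocks of size at least three.

The upper bounds are B\'ezout-type counts in the style of \cite{CHKS}, obtained by replacing the polynomials of the model with generic ones. The polynomials of the model are very far from generic, so the content of the theorem is that these counts are nearly attained. The usual way to produce critical points is to add one vertex at a time, as in the soft limits of \cite{CUZ}, \cite{ABFKST}. This gives $n!$ in place of $n^n$, and so finds only an exponentially small fraction of them. We instead count approximate intersection points of the hypersurfaces on which the likelihood is singular, by averaging a Jacobian determinant as in the Kac--Rice method \cite{EK}. We then show that, after discarding a small proportion of the equations, these points can be corrected to distinct exact intersections.

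Section \ref{sec:background} defines the models and collects general facts about likelihood equations. Section \ref{sec:main} states the main theorem, and Section \ref{sec:proof} deduces it from an Asymptotic Factoring Lemma (Lemma \ref{lem:factoring}), which applies to a general class of pairwise interactions. That lemma is proved in Section \ref{sec:factoring}.

\section{Background}\label{sec:background}

\subsection{The Models}

The ML degree of a projective variety with coordinates $p_j$ is the number of critical points of $\sum_j t_j\log(p_j/p_+)$ for generic data $t$, where $p_+=\sum_jp_j$. Only smooth points at which all $p_j$ and $p_+$ are nonzero are counted.

In the monomial parametrization used in \cite{BGGMKY}, the $\beta$-SBM is given by $p_{uv}=\beta_u\alpha_{ij}\beta_v$, where $u\neq v$ are vertices in blocks $i$ and $j$. The data are edge counts, whose expected values are proportional to $p_{uv}$. If each vertex may belong to several blocks with unknown weights, we obtain the \emph{mixed membership $\beta$-SBM}
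\[
p_{uv}=\sum_{i,j=1}^k\beta_{u,i}\,\alpha_{ij}\,\beta_{v,j},\qquad 1\leq u<v\leq n,
\]
with $\alpha$ symmetric; see \cite{BKN}, \cite{JKL}. It contains the $\beta$-SBM for every assignment of the vertices to $k$ blocks. We write $\mathcal M_{n,k}\subseteq\PP^{\binom n2-1}$ for its Zariski closure. A general $\alpha$ is congruent to the identity, so $\mathcal M_{n,k}$ is also parametrized by $p_{uv}=x_u^Tx_v$ with $x_u\in\CC^k$.

Let $\mathcal V_{m,n,k}\subseteq\PP^{mn-1}$ be the variety of $m\times n$ matrices of rank at most $k$. This is the bipartite version of $\mathcal M_{n,k}$, and also the closure of the mixture of $k$ independence models. Following \cite{HRS}, let $\mathcal S_{n,k}$ be the variety of $(p_{uv})_{u\leq v}$ such that the symmetric matrix with entries $p_{uv}$ off the diagonal and $2p_{uu}$ on the diagonal has rank at most $k$.

In a directed network, each pair $\{u,v\}$ is in one of four states: no edge, $u\to v$ only, $v\to u$ only, or both edges. Partition the vertices into known blocks of sizes $n_1,\dots,n_k$. In the \emph{$p_1$ blockmodel} the pairs are independent. For $u$ in block $i$ and $v$ in block $j$, the four probabilities are the four terms of
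\begin{equation}\label{eq:p1}
F_{uv}=1+\alpha_{ij}a_ub_v+\alpha_{ji}a_vb_u+\rho_{ij}c_uc_v,\qquad \rho_{ij}=\rho_{ji},
\end{equation}
divided by $F_{uv}$. If the $c_u$ are free parameters, we call the closure of the model $\mathcal P^{\mathrm{ver}}(n_1,\dots,n_k)$. If we impose $c_u=a_ub_u$, reciprocation depends only on the blocks, and we write $\mathcal P^{\mathrm{bl}}(n_1,\dots,n_k)$. For $k=1$ these are the $p_1$ models with vertex-specific (also called edge-dependent) and with constant reciprocation \cite{PRF}. Their ML degrees count critical points for generic data on the $4\binom n2$ states.

\subsection{The Likelihood Equations and Their Degenerations}

Let $Y$ be an irreducible complex variety and $f=(f_1,\dots,f_q)$ a list of nonzero rational functions on $Y$. Let $Y^\circ$ be the set of smooth points at which the $f_j$ are regular and nonzero and their differentials span the cotangent space. The pairs $(y,t)\in Y^\circ\times\CC^q$ for which $y$ is a critical point of $\ell_t=\sum t_j\log f_j$ form a vector bundle over $Y^\circ$, of total dimension $q$ if $Y^\circ\neq\emptyset$. Hence, for generic $t$, the critical points in $Y^\circ$ are finite in number, are nondegenerate, and avoid any given proper subvariety. We denote their number by $\ML(Y;f)$. It is a birational invariant and depends on $f$ only through the span of the forms $d\log f_j$. Taking $f$ to be the probabilities of a model gives its ML degree.

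The next lemma records standard degeneration arguments; compare \cite{GR}, \cite{ABFKST}.

\begin{lemma}\label{lem:degen}
\leavevmode
\begin{enumerate}
\item[(a)] Deleting functions from $f$ does not increase $\ML(Y;f)$. If $f$ depends on parameters in an irreducible variety, then the value for general parameters is at least the value for any parameters at which the functions are defined and nonzero.
\item[(b)] Let $\pi:Y\dashrightarrow B$ be dominant with general fiber $Y_b$, and let $f$ and $g$ be lists on $B$ and $Y$. Then
\[
\ML(Y;f\circ\pi,g)\geq\ML(B;f)\,\ML(Y_b;g),
\]
where the last factor is summed over the components of $Y_b$.
\item[(c)] If in addition the $g_j$ are nonconstant and $(\pi,g)$ is generically finite, then $\ML(B;f)\leq\ML(Y;f\circ\pi,g,1-g)$.
\item[(d)] Let $x$ be the coordinates on $\CC^N$ and $f$ a list of polynomials. Then $\ML(\CC^N;x,f)$ is at least the number of points of $(\CC^*)^N$ at which some $N$ of the $f_j$ vanish and have independent differentials.
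\end{enumerate}
\end{lemma}

\begin{proof}
A nondegenerate critical point in $Y^\circ$ persists under small changes of the data and of the functions. This proves (a). It also shows that for a lower bound it suffices to exhibit such points for one choice of data.

For (b), let $\ell_t$ and $\ell_{t'}$ be generic log-likelihoods for $f$ and $g$. The critical points of $\ell_t$ are general points of $B$, and $\pi$ is a submersion at the critical points of $\ell_{t'}$ on their fibers. In local coordinates $(b,z)$, the critical equations of $\ell_t+\varepsilon\ell_{t'}$ are $\partial_b\ell_t+\varepsilon\partial_b\ell_{t'}=0$ and $\partial_z\ell_{t'}=0$. At $\varepsilon=0$ these have the required number of solutions, each with invertible block triangular Jacobian. The solutions persist for small $\varepsilon$.

For (c), choose among the $g_j$ a transcendence basis of $\CC(Y)$ over $\CC(B)$. It maps each component of $Y_b$ dominantly and generically finitely to an affine space, on which the functions $z_i,1-z_i$ have ML degree one. Now apply (a) and (b).

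For (d), consider $\sum t_i\log x_i+\varepsilon\sum t_j'\log f_j$ near one of the points $P$. Substitute $x=P+\varepsilon\xi$ and divide by $\varepsilon$. Up to constants, the limit as $\varepsilon\to0$ is
\[
\sum_i t_i\xi_i/P_i+\sum_jt_j'\log f_j^P(\xi),
\]
where $f_j^P$ is the lowest homogeneous part of $f_j$ at $P$. Suppose that $t'$ is supported on the $N$ given functions and that $(t,t')$ is otherwise generic. Their parts $f_j^P$ are linear coordinates, so the limit has a nondegenerate critical point, and no $f_j^P$ vanishes there. The same then holds for generic $(t,t')$, and hence for all the points $P$ at once. For small $\varepsilon$ we obtain a nondegenerate critical point near each $P$.
\end{proof}

All of our upper bounds come from the following estimate.

\begin{lemma}\label{lem:upper}
Fix $C$ and let $N,q\leq Cn$. Let $\Delta_1,\dots,\Delta_q$ be faces of $\Delta_0=\conv(0,e_1,\dots,e_N)$, of dimensions $\delta_i\leq C$. Let $f$ be a list of at most $Cn^2$ polynomials on $\CC^N$, each with Newton polytope contained in a sum of at most $C$ of $\Delta_1,\dots,\Delta_q$, repetitions allowed. Suppose that $\Delta_i$ is used at most $D_i$ times in all, where $D_i\geq n/C$. Let $g$ be a list of at most $C$ affine linear functions, and let $Y$ be an affine subspace of codimension at most $C$ on which no function in $x,f,g$ vanishes identically. Then
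\[
\ML(Y;x,f,g)\leq n^{O(1)}\prod_{i=1}^q\frac{D_i^{\delta_i}}{\delta_i!}.
\]
If one arbitrary quadratic polynomial is added to the list, the bound is multiplied by $2^{N-\sum\delta_i}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:degen}(a) we may take $Y$ and all the polynomials to be generic with the allowed Newton polytopes. The ML degree of a smooth closed subvariety of a torus is its signed Euler characteristic \cite{Huh}. The Euler characteristic of a generic complete intersection in $(\CC^*)^N$ with Newton polytopes $P_j$ is the degree $N$ part of $\prod_jP_j/(1+P_j)$, with monomials read as normalized mixed volumes \cite{Kho}.

Write $h_i$ for $\Delta_i$, and $L_j(h_1,\dots,h_q)$ for the sum of faces assigned to $f_j$. By inclusion and exclusion, $\ML(Y;x,f,g)$ is at most the degree $N$ part of
\[
(1-h_0)^{-2C}\prod_j(1-L_j)^{-1}.
\]
The mixed volume of $h_0^{a_0}\cdots h_q^{a_q}$ counts isolated solutions of a linear system. So it is at most one, and it is zero if $a_i>\delta_i$ for some $i\geq1$. The coefficient of $h_0^{a_0}$ in the first factor is $n^{O(1)}$.

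The second factor is coefficientwise at most $\exp(\sum D_ih_i)\exp(R)$, where $R=\sum_j\sum_{p\geq2}L_j^p/p$ has nonnegative coefficients. Since $D^{a-b}/(a-b)!\leq(D^a/a!)(a/D)^b$, its coefficient of $h_1^{a_1}\cdots h_q^{a_q}$ is at most
\[
\exp\big(R(a_1/D_1,\dots,a_q/D_q)\big)\prod_i\frac{D_i^{a_i}}{a_i!}.
\]
When all $a_i\leq\delta_i$, each $L_j$ is $O(1/n)$ at this point, so $R=O(1)$. Now sum over the $a_i$, using $\sum_{a\leq\delta_i}D_i^a/a!=(1+O(1/n))D_i^{\delta_i}/\delta_i!$. A quadratic polynomial contributes $(1-2h_0)^{-1}$. This multiplies each term by at most $n^{O(1)}2^{a_0}$, where $a_0=N-\sum_{i\geq1}a_i$, and the same summation gives the last claim.
\end{proof}

\section{The Main Theorem}\label{sec:main}

We now state the main result and some of its consequences. The proof is given in Section \ref{sec:proof}.

\begin{theorem}[Growth of the Maximum Likelihood Degree]\label{thm:main}
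Fix $k$ and let $n\to\infty$.
\begin{enumerate}
\item If $k\geq3$, then
\[
\MLdeg(\mathcal M_{n,k})=\left(\frac{2\,n^{k-1}}{(k-1)!}\right)^ne^{o(n)}.
\]
\item If $k\geq3$ and $m/n$ stays between two positive constants, then
\[
\MLdeg(\mathcal V_{m,n,k})=\left(\frac{n^{k-1}}{(k-1)!}\right)^m\left(\frac{m^{k-1}}{(k-1)!}\right)^ne^{o(n)},\qquad
\MLdeg(\mathcal S_{n,k})=\left(\frac{n^{k-1}}{(k-1)!}\right)^ne^{o(n)}.
\]
\item If $k\geq1$ and $n=n_1+\dots+n_k$ with every $n_i\geq3$, then
\[
\MLdeg(\mathcal P^{\mathrm{bl}}(n_1,\dots,n_k))=n^{2n}e^{o(n)},\qquad
\MLdeg(\mathcal P^{\mathrm{ver}}(n_1,\dots,n_k))=\left(\frac{n^3}{6}\right)^ne^{o(n)}.
\]
\end{enumerate}
In each case the upper bound holds with $n^{O(1)}$ in place of $e^{o(n)}$.
\end{theorem}

\begin{example}
Take three blocks. If they are known, the $n$th root of the ML degree of the $\beta$-SBM is less than $2$ by \cite{BGGMKY}. With mixed membership it is asymptotic to $n^2$. For $n\times n$ matrices of rank three it is asymptotic to $n^4/4$.
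\end{example}

\begin{remark}
An arrangement of $d$ general hyperplanes in $\PP^{k-1}$ has ML degree $\binom{d-1}{k-1}\sim d^{k-1}/(k-1)!$. Thus Part 2 has one such factor for each row and each column. Our proof needs each vertex to move in a space of dimension at least two. It does not cover $k=2$ in Parts 1 and 2, or the $p_1$ model without reciprocation.
\end{remark}

For $m\leq n$, ranks $k$ and $m-k+1$ have the same ML degree, and so do ranks $k$ and $n-k+1$ in the symmetric case \cite{DR}. This gives the following.

\begin{corollary}
For fixed $k\geq3$, and for $m\leq n$ with $n/m$ bounded, the formulas of Part 2 also give the ML degrees of $\mathcal V_{m,n,m-k+1}$ and $\mathcal S_{n,n-k+1}$.
\end{corollary}

\section{Proof of the Main Theorem}\label{sec:proof}

The three parts follow from one lower bound. To state it we need two definitions. Gradients are written as row vectors.

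\begin{definition}
A symmetric polynomial $F(x,y)=F(y,x)$ on $\CC^\delta\times\CC^\delta$ is an \emph{admissible kernel} if:
\begin{enumerate}
\item[(A1)] $F$ and $\partial_xF$ have no common zero;
\item[(A2)] $\partial_xF(x,y)\wedge\partial_xF(x,y')$ does not vanish identically on any irreducible component of the variety $\{(x,y,y'):F(x,y)=F(x,y')=0\}$;
\item[(A3)] for each $i$ and each $\zeta\in\CC^*$ there is a $y$ with $F(x,y)=1-x_i/\zeta$ for all $x$.
\end{enumerate}
For a graph $\Gamma$ on $n$ vertices and an edge $e=uv$, put $F_e=F(x_u,x_v)$. We write $\ML(F,\Gamma)$ for the ML degree on $(\CC^\delta)^n$ of the list consisting of all $x_{v,i}$, all $1-x_{v,i}$, and all $F_e$.
\end{definition}

\begin{definition}
Let $\mu$ be a bounded, lower semicontinuous probability density on $\CC^\delta$ with compact support. It is \emph{admissible} for $F$ if the Hermitian matrix
\[
H(x)=\int_{\{y:F(x,y)=0\}}\frac{(\partial_xF)^*(\partial_xF)}{|\partial_yF|^2}\,\mu(y)\,d\!\vol(y)
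\]
is positive definite at every point of the support. In that case we put
\[
\Phi(\mu)=\int\mu(x)\log\frac{\det H(x)}{\mu(x)}\,dx.
\]
\end{definition}

The ratio $\det H/\mu$ is unchanged by holomorphic changes of coordinates. The following lemma is proved in Section \ref{sec:factoring}.

\begin{lemma}[Asymptotic Factoring Lemma]\label{lem:factoring}
Let $F$ and $\mu$ be admissible and let $\gamma>0$. Uniformly over graphs $\Gamma$ on $n$ vertices whose degrees satisfy $d_v\geq\gamma n$,
\[
\ML(F,\Gamma)\geq e^{-o(n)}\prod_v\big(e^{\Phi(\mu)}d_v^{\,\delta}\big).
\]
\end{lemma}

We apply it to two kinds of kernels.

\begin{lemma}\label{lem:kernels}
\leavevmode
\begin{enumerate}
\item[(a)] If $\delta\geq2$ and $P$ is a symmetric permutation matrix, then $F_P=1+x^TPy$ is admissible and $\sup_\mu\Phi(\mu)\geq-\log\delta!$.
\item[(b)] For $\delta=2$, the kernel $F_*=1+x_1y_2+x_2y_1-x_1x_2y_1y_2$ is admissible and $\sup_\mu\Phi(\mu)\geq0$.
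\end{enumerate}
\end{lemma}

\begin{proof}
(a) Conditions (A1) and (A3) are immediate. The variety in (A2) has pure dimension $3\delta-2$. The wedge vanishes on it only where $y=y'$, and this locus has the smaller dimension $2\delta-1$.

Let $\mu_0=\delta!\,\pi^{-\delta}(1+|x|^2)^{-\delta-1}$ be the unitarily invariant density on $\PP^\delta\supset\CC^\delta$. By the Poincar\'e--Lelong formula, its matrix $H_0$ is the complex Hessian of $\pi^{-1}\int\log|F_P(x,y)|^2\mu_0(y)\,dy$. By invariance, this function equals $\pi^{-1}\log(1+|x|^2)$ plus a constant. Hence $\det H_0=\mu_0/\delta!$.

To obtain compact support, restrict $\mu_0$ to $2/L<|x|<L$ and renormalize. Call the result $\mu_L$, with matrix $H_L$. Fix $x\neq0$. Up to a null set, the solutions $y$ of $F_P(x,y)=0$ correspond to the hyperplanes through $x$, and hence to unit covectors $\xi$ at $x$ up to phase. Choose a frame in which $H_0(x)=I$ and
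\[
\frac1{1+|y|^2}=|\xi_1|^2\frac{|x|^2}{1+|x|^2}.
\]
By invariance under the stabilizer of $x$, the matrix $H_L(x)$ is the integral of $\delta\,\xi^*\xi$ over those $\xi$ with $2/L<|y|<L$, taken for the invariant probability measure and multiplied by a normalizing constant that tends to one. If $L\geq3$ and $|x|\geq2/L$, this set contains every $\xi$ with $1/3<|\xi_1|^2<2/3$. So $H_L$ lies between two fixed positive multiples of $H_0$ on the support of $\mu_L$. Also $H_L(x)\to H_0(x)$ for each $x\neq0$. Dominated convergence gives $\Phi(\mu_L)\to-\log\delta!$.

(b) Put $z_1=x_1y_2$ and $z_2=x_2y_1$, so that $F_*=1+z_1+z_2-z_1z_2$. If $\partial_xF_*=0$, then $z_1(1-z_2)=z_2(1-z_1)=0$, and $F_*$ equals $1$ or $2$. This proves (A1), and setting one $y_i$ to zero gives (A3). The variety in (A2) has pure dimension four and meets each coordinate hyperplane in dimension three, so we may work in the torus. There $(x_1\partial_{x_1}F_*:x_2\partial_{x_2}F_*)=(1+z_2:1+z_1)$ on $F_*=0$. This ratio is not constant on the irreducible conic $\mathcal C$ given by $z_1=(z_2+1)/(z_2-1)$, which proves (A2).

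Now use the coordinates $\log x_i\in\CC/2\pi\mathrm i\mathbb Z$, and let $\mu_L=(4\pi L)^{-2}$ on the set where $-L<\log|x_i|<L$ for $i=1,2$. Let $\nu$ be the unit conormal of $\mathcal C$ in the coordinates $\log z_i$. Then
\[
H_L(x)=(4\pi L)^{-2}\int\nu^*\nu\,d\!\vol,
\]
where the integral is over the part of $\mathcal C$ on which $\big|\log|z_i|-\log|x_i|\big|<L$ for $i=1,2$.

The map $(\log|z_1|,\log|z_2|)$ sends points of $\mathcal C$ near $z_2=\mathrm i$ into each of the four open quadrants, because $|z_1|>1$ exactly when $\operatorname{Re}z_2>0$. For $x$ in the support of $\mu_L$, the domain of integration therefore contains one of four fixed open pieces of $\mathcal C$. Since the direction of $\nu$ is not constant, $H_L\succeq cL^{-2}I$ for a fixed $c>0$. So $\mu_L$ is admissible, and $\log(\det H_L/\mu_L)\geq-O(\log L)$ on its support.

As $z_2\to0$ or $\infty$ we have $|z_1|\to1$ and $\nu^*\nu\to\operatorname{diag}(1,0)$. The same holds with the indices exchanged. If both $\big|\log|x_i|\big|\leq L-\sqrt L$, each of these two pairs of ends contributes area $4\pi L-O(1)$. Then $H_L(x)\succeq(1-o(1))(4\pi L)^{-1}I$, so $\det H_L/\mu_L\geq1-o(1)$. The remaining $x$ have probability $O(L^{-1/2})$. Hence $\liminf\Phi(\mu_L)\geq0$.
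\end{proof}

For Parts 1 and 2 we first remove the degree parameters. The vertex scalings $p_{uv}\mapsto\lambda_u\lambda_vp_{uv}$ form a subtorus of $(\CC^*)^{E(\Gamma)}$. Let $W(\Gamma)$ be the closure, in the quotient torus, of the set of points $(x_u^Tx_v)_{uv\in E(\Gamma)}$ with $x_u\in\CC^k$. We write $\ML(W(\Gamma))$ for its ML degree with respect to the characters of the quotient. These are the Laurent monomials in the $p_{uv}$ that have degree zero at every vertex.

\begin{lemma}\label{lem:W}
Let $k\geq3$, and let $\Gamma$ be $K_n$, or $K_{m,n}$ with $m/n$ between two positive constants. Then
\[
\ML(W(\Gamma))\geq e^{-o(n)}\prod_v\frac{d_v^{\,k-1}}{(k-1)!}.
\]
\end{lemma}

\begin{proof}
We first find a fixed graph $\Gamma_0$ of the same type with $\ML(W(\Gamma_0))\geq1$.

For $K_{k+1,k+1}$, the data form a general matrix $t$ with zero row and column sums. Such a matrix has rank $k$ and nonzero entries, and its cofactors are all equal. At $p=t$ the form $\sum t_{uv}\,dp_{uv}/p_{uv}=\sum dp_{uv}$ is therefore proportional to $d\det p$. So $p=t$ is a critical point. Adding a vertex to either side gives a fibration whose general fiber is $\PP^{k-1}$ with at least $k+1$ general hyperplanes. By Lemma \ref{lem:degen}, $\ML(W(K_{a,b}))\geq1$ for all $a,b\geq k+1$. In the bipartite case take $\Gamma_0=K_{2k+1,2k+1}$.

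In the complete case put $D=\binom{k+1}2$, $a=2D+2$, $b=k+1$, and $\Gamma_0=K_{a+b}$. Consider $W(K_{a+b})\to W(K_{a,b})$, and represent a general point of the base as $X_1X_2^T$. Over it, the entries within the two sides are those of $X_1QX_1^T$ and $X_2Q^{-1}X_2^T$, where $Q$ is a symmetric $k\times k$ matrix determined up to a scalar. So the fiber is birational to $\PP^{D-1}$. Its functions include the ratios of the linear forms $Q\mapsto x_u^TQx_v$, where $x_u,x_v$ are distinct rows of $X_1$. Choosing $D+1$ disjoint pairs $uv$ gives $D+1$ hyperplanes in general position, which have ML degree one. Thus $\ML(W(\Gamma_0))\geq1$.

Now consider $W(\Gamma)\to W(\Gamma_0)$. In the bipartite case, a general point of the base determines the vectors of the vertices of $\Gamma_0$ up to scalings and $GL_k$. In the complete case it determines them up to scalings and $O_k$. Indeed, $\Gamma_0$ has at least $2k+1$ vertices, so each diagonal entry of the Gram matrix is recovered from a vanishing $(k+1)$-minor containing no other diagonal entry. Once these vectors are fixed, the general fiber is birational to a product of copies of $\PP^{k-1}$, one for each remaining vertex. Any monomial of degree zero at the remaining vertices becomes a character after multiplication by a suitable monomial in the edges of $\Gamma_0$, and the latter is constant on the fiber.

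Let $e_0,\dots,e_{k-1}$ be the standard basis. Specialize $2k-1$ of the fixed vectors, on each side in the bipartite case, to $e_0$, $e_i$, and $e_0-e_i$ for $1\leq i<k$. In the charts $(1,x_v)$, the functions on the fiber then include $x_{v,i}$, $1-x_{v,i}$, and $1+x_u^Tx_v$. By Lemma \ref{lem:degen}(a) and (b),
\[
\ML(W(\Gamma))\geq\ML\big(F_I,\Gamma-V(\Gamma_0)\big).
\]
Lemmas \ref{lem:factoring} and \ref{lem:kernels}(a), with $\delta=k-1$, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Part 1]
A general fiber of $\mathcal M_{n,k}\dashrightarrow W(K_n)$ is a scaled toric variety $p_{uv}=\lambda_u\lambda_v\,x_u^Tx_v$ with the $x_u$ fixed. Specializing all $x_u$ to one unit vector gives the one-block $\beta$-SBM, whose ML degree is $2^{n-1}-n$ by \cite[Remark 23]{ABB} and \cite[Theorem 3.1]{BGGMKY}. Lemma \ref{lem:degen}(a) and (b) give
\[
\MLdeg(\mathcal M_{n,k})\geq(2^{n-1}-n)\ML(W(K_n)),
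\]
and the lower bound follows from Lemma \ref{lem:W}.

For the upper bound, note that a general parameter vector in $\CC^{kn}$ is determined by its image in $\mathcal M_{n,k}$ together with $x_1,\dots,x_k$. By Lemma \ref{lem:degen}(c), it suffices to bound the ML degree on $\CC^{kn}$ of the coordinates, the $x_u^Tx_v$, the quadratic polynomial $p_+$, and $k^2$ affine linear functions. Apply Lemma \ref{lem:upper} with $\Delta_u=\conv(e_{u,1},\dots,e_{u,k})$, $\delta_u=k-1$, and $D_u=n$. The quadratic contributes $2^{kn-(k-1)n}=2^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Part 2]
Map $\mathcal V_{m,n,k}$ to $W(K_{m,n})$ and $\mathcal S_{n,k}$ to $W(K_n)$. The general fibers are again orbits of the vertex scalings, since in the symmetric case the diagonal is determined by the other entries. They specialize to the rank one models, which have ML degree one. Lemmas \ref{lem:degen} and \ref{lem:W} give the lower bounds.

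Using $GL_k$, we can parametrize $\mathcal V_{m,n,k}$ by the affine space on which the row vectors and the column vectors each sum to the first basis vector. Using $O_k$, we can parametrize $\mathcal S_{n,k}$ by the affine space on which all the vectors sum to the first basis vector. These spaces have codimension at most $2k$, and $p_+$ is constant on them. The upper bounds now follow as in Part 1, without the quadratic. We take $D_u=d_u$ in the rectangular case and $D_u=n+1$ in the symmetric case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Part 3]
Put $x_u=(a_u,b_u)$ and $\delta=2$ for $\mathcal P^{\mathrm{bl}}$, and put $x_u=(a_u,b_u,c_u)$ and $\delta=3$ for $\mathcal P^{\mathrm{ver}}$. Choose three vertices from each block, and project to the model on these $3k$ vertices. That model is log-linear, so it has a critical point for all positive data, and its ML degree is at least one.

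Two general parameter vectors for the smaller model give the same probabilities only if their $a_u,b_u,c_u$ differ by factors that are constant on blocks, with a compensating change of $\alpha$ and $\rho$. Such a change extends to all vertices. Hence the general fiber is birational to $\CC^{\delta(n-3k)}$. Its functions include the coordinates and the polynomials \eqref{eq:p1}.

Specialize all $\alpha_{ij}$ to $1$. For $\mathcal P^{\mathrm{ver}}$, set all $\rho_{ij}=1$, which gives the kernel $F_P$ with $P$ exchanging the first two coordinates. For $\mathcal P^{\mathrm{bl}}$, set all $\rho_{ij}=-1$, which gives $F_*$. By (A3), we can specialize $\delta$ of the chosen vertices so as to produce the functions $1-x_{v,i}$. By Lemma \ref{lem:degen}, the ML degree is at least $\ML(F,K_{n-3k})$ for the respective kernel $F$. Lemmas \ref{lem:factoring} and \ref{lem:kernels} give the lower bounds.

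For the upper bounds, the probabilities, the block parameters, and $x_1$ together determine all parameters. So Lemma \ref{lem:degen}(c) reduces the problem to Lemma \ref{lem:upper} on the parameter space. Each of the $O(1)$ block parameters gets a unit segment with $D=n^2$. For $\mathcal P^{\mathrm{bl}}$, each $a_u$ and each $b_u$ gets a unit segment with $D=n$. For $\mathcal P^{\mathrm{ver}}$, each vertex gets the simplex $\conv(0,e_{a_u},e_{b_u},e_{c_u})$ with $D=n$. The resulting bounds are $n^{O(1)}n^{2n}$ and $n^{O(1)}(n^3/6)^n$.
\end{proof}

\section{Proof of the Asymptotic Factoring Lemma}\label{sec:factoring}

By Lemma \ref{lem:degen}(d), our task is to construct many distinct transverse intersections of the hypersurfaces $F_e=0$. We first count approximate intersections and then correct them.

In this section $F$, $\mu$, and $\gamma$ are fixed, $\Omega$ is the support of $\mu$, and $N=\delta n$. The positive constants $c,C,C_0,C_1,\dots$ depend only on $F,\mu,\gamma$. We fix a small $\varepsilon>0$ and take $n$ large in terms of $\varepsilon$. We write $A\lesssim B$ if $A\leq\varepsilon^{-C\varepsilon n}B$. For example, if $\varepsilon n\leq j\leq C\varepsilon n$, then $n^j\lesssim j!$ and $\binom Nj\lesssim1$. We use the scales
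\[
\tau=\varepsilon^3,\qquad\theta=\varepsilon^{C_1},\qquad\kappa=\varepsilon^{C_2},\qquad r=\varepsilon^2\kappa,\qquad\eta=\varepsilon^{C_3},
\]
where $C_1,C_2,C_3$ are chosen sufficiently large, in that order. Since these scales are fixed powers of $\varepsilon$, any power of them with exponent $O(\varepsilon n)$ is absorbed by $\lesssim$.

\subsection{Counting approximate solutions}

For $z\in\CC$, let $w(z)=(\pi\eta^2)^{-1}$ if $|z|\leq\eta$ and $w(z)=0$ otherwise. Define
\[
H_\eta(x)=\int w(F(x,y))\,(\partial_xF)^*(\partial_xF)\,\mu(y)\,dy,\qquad
\Phi_\eta=\int\mu\log\frac{\det H_\eta}{\mu},\qquad
Z(\Gamma)=e^{n\Phi_\eta}\prod_vd_v^{\,\delta}.
\]

\begin{lemma}\label{lem:estimates}
For small $\varepsilon$ and all $x\in\Omega$, we have $\int w(F(x,y))\mu(y)\,dy\leq C$ and $cI\preceq H_\eta(x)\preceq CI$. Moreover, $\liminf_{\eta\to0}\Phi_\eta\geq\Phi(\mu)$. If $x,y,y'$ are independent with density $\mu$, then
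\begin{equation}\label{eq:wedge}
\EE\Big[w(F(x,y))\,w(F(x,y'))\,\mathbf 1\big\{|\partial_xF(x,y)\wedge\partial_xF(x,y')|<\theta\big\}\Big]\leq C\theta^c.
\end{equation}
\end{lemma}

\begin{proof}
By (A1) and symmetry, $\{F=0\}\cap\Omega^2$ is covered by finitely many holomorphic charts in which $x$ and $F$ are among the coordinates. This gives the two upper bounds. It also shows that if $\mu$ is replaced by a continuous function $0\leq\mu'\leq\mu$, then the resulting matrix $H'$ is continuous and $H'_\eta\to H'$ uniformly on $\Omega$. Let $\mu'$ increase to $\mu$, so that $H'$ increases to $H$. By compactness, $H'$ is eventually positive definite on all of $\Omega$. Since $H_\eta\succeq H'_\eta$, the lower bound on $H_\eta$ follows, and monotone convergence gives the claim about $\Phi_\eta$.

For \eqref{eq:wedge}, use finitely many charts with coordinates $(F(x,y),F(x,y'),\xi)$. Setting the first two coordinates to zero changes the wedge by at most $C\eta\leq C\theta$. By (A2), the result is a holomorphic function of $\xi$ that is not identically zero. Some negative power of its norm is locally integrable. So the set where its norm is at most $C\theta$ has measure at most $C\theta^c$.
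\end{proof}

Tile $\CC^\delta$ by cubes of side $\kappa$. A \emph{cell} is a product of $n$ such cubes, each meeting $\Omega$. For an edge $e$, let $R_e(x)=dF_e(x)\in\CC^N$. For a set $G$ of edges, let $F_G=(F_e)_{e\in G}$, and let $R_G$ be the matrix with rows $R_e$.

\begin{definition}
A set $G\subseteq E(\Gamma)$ is \emph{good at} $x\in\Omega^n$ if:
\begin{enumerate}
\item[(G1)] $|F_e(x)|\leq\eta$ for all $e\in G$, and $R_GR_G^*\succeq\tau^2I$ at $x$;
\item[(G2)] all degrees in $G$ are at most $\varepsilon^{-3}$, and for each vertex $u$ touched by $G$, the point $x_u$ is at distance at least $2r$ from the boundary of its cube;
\item[(G3)] $|\partial_xF(x_u,x_v)\wedge\partial_xF(x_u,x_{v'})|\geq\theta$ for any two edges $uv,uv'\in G$;
\item[(G4)] if a subgraph of $G$ has at least two edges, and at most two of its vertices have degree one or two, then it has at least $\sqrt n$ edges.
\end{enumerate}
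\end{definition}

Subsets of good sets are good. Each row of $R_G$ has at most $2\delta$ nonzero entries, and by (G2) each column has at most $\varepsilon^{-3}$. So if $G$ is good at a point $x$ of a cell $Q$, then in operator norm
\begin{equation}\label{eq:flat}
\|R_G(x')-R_G(x)\|\leq C\varepsilon^{-3}\kappa\leq\varepsilon\tau\qquad\text{for all }x'\in Q.
\end{equation}

We find good sets by random sampling. Give each row $R_e$ the weight $w_e=w(F_e(x))$. Adjoin the $N$ coordinate covectors as further rows, each with weight $\varepsilon n$. For a set $B$ of rows put $w_B=\prod_{i\in B}w_i$, and let $M=\sum_iw_iR_i^*R_i$. Then $M\succeq\varepsilon nI$, and the Cauchy--Binet formula gives
\[
\det M=\sum_{|B|=N}w_B|\det R_B|^2.
\]
Choose $x_1,\dots,x_n$ independently with density $\mu$, and then choose $B$ with probability $w_B|\det R_B|^2/\det M$.

\begin{lemma}\label{lem:random}
There is a constant $C_0\geq2$ such that, with $s_0=\lceil C_0\varepsilon n\rceil$, the following both hold with probability at least $1/2$:
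\begin{enumerate}
\item[(a)] $\det M\gtrsim Z(\Gamma)\prod_u\mu(x_u)$;
\item[(b)] $B$ contains a set of $N-s_0$ edges that is good at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The determinant.} Let $M_0$ be block diagonal with blocks $d_uH_\eta(x_u)+\varepsilon nI$. The off-diagonal blocks of $M$ are $O_\varepsilon(1)$. Given $x_u$, the $u$th diagonal block of $M-M_0$ is a sum of $d_u$ independent centered matrices of size $O_\varepsilon(1)$. So the squared Frobenius norm of $M-M_0$ has expectation $O_\varepsilon(n^2)$. With probability $1-o(1)$ the Frobenius norm is at most $n^{5/4}$, and then the trace norm is $O(n^{7/4})$. Every matrix on the segment from $M_0$ to $M$ is at least $\varepsilon nI$. Differentiating along this segment gives
\[
\log\det M=\log\det M_0+o(n),\qquad\tr M^{-1}=\tr M_0^{-1}+o(1)\leq C.
\]
The law of large numbers for $\log(\det H_\eta(x_u)/\mu(x_u))$ now gives (a). Also $\EE\sum w_i\leq Cn^2$ by Lemma \ref{lem:estimates}. Call $x$ \emph{typical} if (a) holds, $\tr M^{-1}\leq C$, and $\sum w_i\leq Cn^2$. For a suitable $C$, this has probability at least $0.9$.

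\emph{Conditions (G2)--(G4).} Given $x$, the set $B$ is determinantal: the probability that $S\subseteq B$ is the principal minor on $S$ of the matrix $(\sqrt{w_iw_j}\,R_iM^{-1}R_j^*)$; see \cite{Lyo}. In particular, for typical $x$ the expected number of coordinate rows in $B$ is $\varepsilon n\tr M^{-1}\leq C\varepsilon n$. For a set $S$ of edges, Hadamard's inequality gives
\begin{equation}\label{eq:incl}
\Pr(S\subseteq B\mid x)\leq\prod_{e\in S}\frac{Cw_e}{\varepsilon n}.
\end{equation}
By Lemma \ref{lem:estimates}, given $x_u$, the degree of $u$ in $B$ has mean at most $C/\varepsilon$ and second moment at most $C/\varepsilon^2$. The probability that $x_u$ is within $2r$ of the boundary of its cube is at most $C\varepsilon^2$. So the expected number of edges at vertices violating (G2) is at most $C\varepsilon n$. By \eqref{eq:wedge} and \eqref{eq:incl}, the expected number of pairs of edges violating (G3) is at most $Cn\varepsilon^{-2}\theta^c\leq\varepsilon n$.

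The right side of \eqref{eq:incl} is at most $(C_\varepsilon/n)^{|S|}$, where $C_\varepsilon$ may depend on $\varepsilon$. Hence the expected number of cycles in $B$ of length less than eight is $O_\varepsilon(1)$. The probability that some $h$ vertices, with $8\leq h\leq\sqrt n$, span at least $5h/4$ edges of $B$ is at most
\[
\sum_h\binom nh\Big(\frac{2C_\varepsilon h}{n}\Big)^{5h/4}\leq\sum_h\big(C'_\varepsilon(h/n)^{1/4}\big)^h=o(1).
\]
Suppose that there is no such set of vertices, and delete an edge from each short cycle. A subgraph as in (G4) is not a forest, since a forest with at least two edges has at least three vertices of degree one or two. So it has $h\geq8$ non-isolated vertices and at least $3h/2-2\geq5h/4$ edges. Therefore $h>\sqrt n$, and (G4) holds.

By Markov's inequality, outside an event of probability $0.2$, the point $x$ is typical and deleting at most $C\varepsilon n$ rows from $B$ leaves a set of edges satisfying (G2)--(G4).

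\emph{Condition (G1).} Edges of $B$ have positive weight, so they satisfy $|F_e|\leq\eta$. Put $j=\lceil\varepsilon n\rceil$, and let $\mathrm e_j$ denote the $j$th elementary symmetric function of the eigenvalues. The following is a higher-order form of a volume sampling computation from \cite{AB}. We have
\[
|\det R_B|^2\,\mathrm e_j\big((R_BR_B^*)^{-1}\big)=\sum_{S\subseteq B,\ |S|=N-j}\det(R_SR_S^*),
\]
and Cauchy--Binet gives $\sum_{|S|=N-j}w_S\det(R_SR_S^*)=\mathrm e_{N-j}(M)=\det M\cdot\mathrm e_j(M^{-1})$. Thus, for typical $x$,
\[
\EE\big[\mathrm e_j((R_BR_B^*)^{-1})\mid x\big]\leq\frac{(\sum w_i)^j}{j!}\cdot\frac{(\tr M^{-1})^j}{j!}\leq\Big(\frac C\varepsilon\Big)^{2j}.
\]
If $\sigma$ is the $j$th smallest singular value of $R_B$, then $\mathrm e_j((R_BR_B^*)^{-1})\geq\sigma^{-2j}$. So $\sigma\geq c\varepsilon$ with conditional probability at least $1-4^{-j}$.

We now use restricted invertibility, in the following form implied by \cite[Theorem 11]{NY}. If a real matrix has $m$ columns, rank $\rho$, and all nonzero singular values at least $\sigma$, then for each $\ell<\rho$ some $\ell$ of its columns form a matrix with least singular value at least $\sigma(\sqrt\rho-\sqrt\ell)/\sqrt m$.

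Compose $R_B^*$ with the orthogonal projection onto its top $N-j$ singular directions, and regard the result as a real matrix. Take $m=2N$, $\rho=2N-2j$, and $\ell=2N-4j$. The selected columns include both real coordinates of at least $N-4j$ elements of $B$. These elements form a set $B'$ with $R_{B'}R_{B'}^*\succeq(c\varepsilon^2)^2I\succeq\tau^2I$. Intersecting $B'$ with the set of edges found above, and deleting further edges if necessary, gives (b).
\end{proof}

\begin{lemma}\label{lem:pairs}
The number of pairs $(G,Q)$ such that $|G|=N-s_0$, $Q$ is a cell, and $G$ is good at some point of $Q$ is $\gtrsim Z(\Gamma)\,n^{-s_0}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:random},
\[
Z(\Gamma)\lesssim\int_{\Omega^n}\sum_Bw_B|\det R_B|^2\,dx,
\]
where $B$ runs over the sets of $N$ rows containing some $G$ of size $N-s_0$ that is good at $x$. For such a $G$ we have $|\det R_B|^2\leq C^{s_0}\det(R_GR_G^*)$. The total weight of the choices for $B\setminus G$ is at most $(Cn^2\eta^{-2})^{s_0}/s_0!\lesssim n^{s_0}$. Hence
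\[
Z(\Gamma)\,n^{-s_0}\lesssim\sum_{G,Q}I(G,Q),\qquad I(G,Q)=\int_{\{x\in Q:\,G\text{ good at }x\}}w_G\det(R_GR_G^*)\,dx.
\]
It remains to show that $I(G,Q)\lesssim1$.

Let $R_0$ be the value of $R_G$ at a point of $Q$ where $G$ is good. Let $\Pi$ be an $s_0\times N$ matrix whose rows are orthonormal and orthogonal to those of $R_0$. Let $A$ be the square matrix obtained by stacking $R_0$ and $\Pi$, so that $\|A^{-1}\|\leq1/\tau$ and $|\det A|^2=\det(R_0R_0^*)$. Define $\Psi(x)=(F_G(x),\Pi x)$. By \eqref{eq:flat}, $d\Psi=(I+E)A$ on $Q$, with $\|E\|\leq\varepsilon$. Since $Q$ is convex, $\Psi$ is injective on $Q$. Moreover, on $Q$,
\[
\det(R_GR_G^*)\leq(1+\varepsilon)^{2N}|\det A|^2\leq\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2N}|\det d\Psi|^2.
\]
Since $w$ integrates to one, changing variables by $\Psi$ gives $I(G,Q)\lesssim\vol(\Pi Q)$. The set $\Pi Q\subseteq\CC^{s_0}$ lies in a ball of radius $C\sqrt n$, whose volume is at most $(Cn)^{s_0}/s_0!\lesssim1$.
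\end{proof}

\subsection{Constructing exact solutions}

Put $s=2s_0$. Let $G$ be a set of $N-s$ edges. Call an irreducible component of $\{F_G=0\}\subseteq\CC^N$ \emph{clean} if, at its general point, the rows of $R_G$ are independent, no coordinate vanishes, and no $F_e$ with $e\notin G$ vanishes. Let $Y_G$ be the union of the clean components. It is empty or has pure dimension $s$. Cleanness is what will prevent different sets of edges from producing the same point.

\begin{lemma}\label{lem:newton}
Suppose that $G$ is good at $x$ and $|G|=N-s_0$. Then there are $G''\subseteq G$ of size $N-s$ and $x'\in Y_{G''}$ with $|x_u'-x_u|\leq r$ for every vertex $u$.
\end{lemma}

\begin{proof}
For $z\in(\CC^\delta)^n$, let $\hat z$ be obtained by projecting each $z_u$ to the closed ball of radius $r$ about the origin. The map $z\mapsto\hat z$ is $1$-Lipschitz. Put $R_0=R_G(x)$ and
\[
\Theta(z)=F_G(x+\hat z)+R_0(z-\hat z).
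\]
By (G2), the vertices touched by $G$ stay in their cubes. So \eqref{eq:flat} shows that $\Theta(z)-R_0z$ is $\varepsilon\tau$-Lipschitz. The right inverse $R_0^+=R_0^*(R_0R_0^*)^{-1}$ has norm at most $1/\tau$. Hence $z\mapsto-R_0^+(\Theta(z)-R_0z)$ is a contraction with constant $\varepsilon$. Its fixed point satisfies $\Theta(z)=0$ and $|z|\leq2\eta\sqrt N/\tau$.

At most $4\eta^2N/(\tau r)^2\leq\varepsilon^4n$ vertices have $|z_u|>r$. Deleting the edges at these vertices removes at most $\varepsilon n$ edges from $G$. Call the remaining set $G'$, and put $x'=x+\hat z$. Then $F_{G'}(x')=0$, and the rows of $R_{G'}(x')$ are independent by \eqref{eq:flat}. At each vertex $u$, the covectors $\partial_xF(x_u',x_v')$ with $uv\in G'$ are nonzero by (A1). They are pairwise independent by (G3), since $r$ is much smaller than $\theta$.

Consider the following $O(n^2)$ covectors $\xi$: all $dx_{v,i}$, and all $R_e(x')$ with $e\notin G'$ and $F_e(x')=0$. Each is nonzero and is supported on at most two vertices. Suppose that $\xi=\sum_{e\in G'}\lambda_eR_e(x')$, and let $G_\xi$ be the set of edges with $\lambda_e\neq0$. At a vertex outside the support of $\xi$, this equation is a linear relation among nonzero, pairwise independent covectors. So the degree of that vertex in $G_\xi$ is zero or at least three. The set $G_\xi$ is not a single edge, because the row of an edge of $G'$ is supported on exactly its two endpoints. By (G4), $|G_\xi|\geq\sqrt n$.

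Choose $G''\subseteq G'$ of size $N-s$ uniformly at random. This deletes at least $s_0-\varepsilon n\geq\varepsilon n$ edges. So a given $G_\xi$ is contained in $G''$ with probability at most $(1-\varepsilon/\delta)^{\sqrt n}$, and some choice of $G''$ contains no $G_\xi$. Since the rows of $R_{G'}(x')$ are independent, the row space of $R_{G''}(x')$ then contains none of the covectors $\xi$, and no $R_e(x')$ with $e\in G'\setminus G''$. This row space is the conormal space of $\{F_{G''}=0\}$ at the smooth point $x'$. Therefore no coordinate, and no $F_e$ with $e\notin G''$, vanishes identically on the component through $x'$. That component is clean.
\end{proof}

For a set $J$ of $s$ coordinates, let $\deg_JY_G$ be the number of points in a general fiber of the projection $Y_G\to\CC^J$.

\begin{lemma}\label{lem:degrees}
We have $\displaystyle\sum_{|G|=N-s}\max_J\deg_JY_G\gtrsim Z(\Gamma)\,n^{-s}$.
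\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:newton} to each pair $(G,Q)$ of Lemma \ref{lem:pairs}. Each resulting pair $(G'',Q)$ arises at most $\binom{n^2}{s_0}\lesssim n^{s_0}$ times, so there are $\gtrsim Z(\Gamma)n^{-s}$ of them. Fix $G''$, write $Y=Y_{G''}$, and let $\mathcal Q$ be the set of cells paired with $G''$. It suffices to prove that $|\mathcal Q|\lesssim\max_J\deg_JY$.

For $Q\in\mathcal Q$, let $x^Q\in Y$ be a point given by Lemma \ref{lem:newton}, and let $U_Q$ be the Euclidean ball of radius $r\sqrt s$ about it. Since $R_{G''}$ has rank $N-s$, the set $G''$ touches all but at most $s$ vertices. For each touched vertex $u$, the point $x_u^Q$ lies in the $u$th cube of $Q$, at distance at least $r$ from its boundary. If $U_Q$ meets $U_{Q'}$, then $Q$ and $Q'$ differ at no more than $s$ touched vertices, and so in at most $2s$ factors. Hence each ball meets at most $\binom n{2s}(C\kappa^{-2\delta})^{2s}\lesssim1$ of the balls.

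We use two classical facts about a complex variety of pure dimension $s$ \cite{Chi}. By Lelong's inequality, its volume in a ball of radius $\rho$ centered on it is at least $(\pi\rho^2)^s/s!$. By Wirtinger's theorem, the volume of an open piece of it is the sum of the volumes of the projections of that piece to the spaces $\CC^J$, counted with multiplicity.

Let $U=\bigcup U_Q$. The first fact gives
\[
\vol(Y\cap U)\gtrsim|\mathcal Q|\,\frac{(\pi r^2s)^s}{s!}\gtrsim|\mathcal Q|.
\]
The coordinates of the points $x^Q$ are bounded. So the projection of $U$ to $\CC^J$ lies in a ball of radius $C\sqrt s$, which has volume at most $C^s$. The second fact gives
\[
\vol(Y\cap U)\leq C^s\binom Ns\max_J\deg_JY\lesssim\max_J\deg_JY.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

It remains to cut the varieties $Y_G$ down to points. We use a small set of vertices to supply the hyperplanes.

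\begin{proof}[Proof of Lemma \ref{lem:factoring} (Asymptotic Factoring Lemma)]
Take the constants above for the degree bound $\gamma/2$. Choose disjoint sets of vertices $A_1,\dots,A_\delta$ by placing each vertex independently in each $A_i$ with probability $C_4\varepsilon$, and put $A=\bigcup A_i$. By Chernoff's inequality, there is a choice for which $|A|\leq2\delta C_4\varepsilon n$ and every vertex has at least $C_4\varepsilon\gamma n/2$ neighbors in each $A_i$. For small $\varepsilon$, the graph $\Gamma'=\Gamma-A$ has minimum degree at least $\gamma n/2$, so Lemma \ref{lem:degrees} applies to it. From now on $N$, $s$, and $Y_G$ refer to $\Gamma'$. Take $C_4$ so large that every vertex has at least $2s$ neighbors in each $A_i$.

Project to the coordinates of the vertices in $A$. By Lemma \ref{lem:degen}(b), $\ML(F,\Gamma)$ is at least $\ML(F,\Gamma[A])$ times the ML degree of the general fiber. We bound the two factors in turn.

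\emph{The fiber.} Choose generic numbers $\zeta_a$ for $a\in A$. By (A3), for $a\in A_i$ we may specialize $x_a$ so that $F(x_v,x_a)=1-x_{v,i}/\zeta_a$. For each $G$ with $Y_G\neq\emptyset$, fix a set $J$ maximizing $\deg_JY_G$. Assign to each coordinate $x_{v,i}$ in $J$ a value $\zeta_a$, where $a\in A_i$ is a neighbor of $v$, using distinct vertices $a$ for distinct coordinates. There are at least $s^s$ such assignments.

Each assignment is a general point of $\CC^J$, so it has $\deg_JY_G$ preimages in $Y_G$. At each preimage no coordinate vanishes, and the edges of $\Gamma'$ with $F_e=0$ are exactly those of $G$. By generic smoothness, these $N-s$ hypersurfaces and the $s$ assigned hyperplanes meet transversely there. The point determines $G$, hence $J$, and hence the assignment. So all the points obtained are distinct. By Lemma \ref{lem:degen}(a) and (d) and Lemma \ref{lem:degrees}, the general fiber has ML degree at least
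\[
s^s\sum_G\max_J\deg_JY_G\gtrsim Z(\Gamma').
\]

\emph{The base.} Order $A$, and let $m_a$ be the number of neighbors of $a$ in $A$ that precede it. Add the vertices one at a time, applying Lemma \ref{lem:degen}(b) at each step. In the fiber for $a$, use (A3) to specialize $\lfloor m_a/\delta\rfloor$ earlier neighbors to distinct hyperplanes in each coordinate direction. On a line, the functions $x$, $1-x$, and $j$ further general affine functions have ML degree $j+1$. Therefore
\[
\ML(F,\Gamma[A])\geq\prod_{a\in A}\big(1+\lfloor m_a/\delta\rfloor\big)^\delta\geq\prod_{a\in A}\Big(\frac{m_a+1}{\delta}\Big)^\delta.
\]
In a uniformly random order, $m_a$ is uniform between $0$ and the degree of $a$ in $\Gamma[A]$, which is at least $\varepsilon n$. So $\EE\log(m_a+1)\geq\log(\varepsilon n)-1$. Choosing an order that is at least as good as the average gives
\[
\ML(F,\Gamma[A])\geq(c\varepsilon n)^{\delta|A|}\gtrsim\prod_{a\in A}d_a^{\,\delta}.
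\]

Finally, each vertex $v\notin A$ has degree at least $(1-C\varepsilon)d_v$ in $\Gamma'$, and $|\Phi_\eta|\leq C$ by Lemma \ref{lem:estimates}. Multiplying the two bounds gives $\ML(F,\Gamma)\gtrsim Z(\Gamma)$. That is, for all large $n$,
\[
\frac1n\log\frac{\ML(F,\Gamma)}{\prod_vd_v^{\,\delta}}\geq\Phi_\eta-C\varepsilon\log\frac1\varepsilon.
\]
As $\varepsilon\to0$, the right side has lower limit at least $\Phi(\mu)$ by Lemma \ref{lem:estimates}.
\end{proof}

\end{document}
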